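# EXACT CONVERGENCE RATES OF A DYNAMICAL SYSTEM METHOD FOR THE CONSISTENT SPLIT CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamical system $\dot x=\lambda\{P_C(x-\gamma A^*(I-P_Q)Ax)-x\}$ of Tan, Hu, Zhu and Fang for a consistent split feasibility problem with arbitrary closed convex sets in Hilbert spaces. Let $1/\sigma$ be the best linear regularity constant on a suitable invariant subset of $C$. If $\gamma(\|A\|^2+3\sigma^2)\le4$, then the worst relative error at time $t$, over initial points in that subset, equals $e^{-\lambda\gamma\sigma^2t}$. This holds for each problem and each $t$, and the range of $\gamma$ cannot be enlarged. The identity persists up to a constant factor whenever $\gamma\sigma^2<1$. Without any regularity assumption, every trajectory whose lower decay exponent is less than $\lambda$ has an exact exponent, given by the limit of a Rayleigh-type quotient. In finite dimensions every trajectory starting in $C$ has an exact exponent. For the CQ-algorithm with $\gamma(\|A\|^2+\sigma^2)\le2$, the worst relative error after $k$ steps equals $(1-\gamma\sigma^2)^k$.

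*2020 Mathematics Subject Classification.* 65K10, 90C25, 47H09, 34D05.

*Key words and phrases.* Split convex feasibility problem, dynamical system, CQ-algorithm, exact convergence rate, monotonicity formula.

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split convex feasibility problem (SCFP), introduced by Censor and Elfving [7], asks for a point of

$$\Lambda=\{x\in C: Ax\in Q\}.\tag{1}$$

We assume throughout that $\Lambda\neq\emptyset$. The standard method for (1) is Byrne's CQ-algorithm [6],

$$x_{k+1}=Tx_k,\qquad Tx=P_C\big(x-\gamma A^*(I-P_Q)Ax\big).\tag{2}$$

Wang et al. [17] proved its linear convergence under bounded linear regularity, that is, under an error bound $\operatorname{dist}(Ax,Q)\ge\sigma\operatorname{dist}(x,\Lambda)$ on bounded subsets of $C$. For $A=I$ and $\gamma=1$, algorithm (2) is the method of alternating projections. There an error bound is also necessary for uniform linear convergence, and Kruger et al. [12] and Luke et al. [13] gave inequalities between the rate and the regularity constant. For two subspaces, Kayalar and Weinert [11] found the worst error at every step exactly.

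Continuous-time projection methods have been studied in parallel. Bolte [3] and Abbas and Attouch [1] proved convergence of gradient-projection and proximal-gradient flows. Boţ and Csetnek [4] treated the flow of a general nonexpansive mapping. Upper bounds on the rates under error bounds were obtained by Csetnek et al. [8] and May [14]. For SCFP in Euclidean spaces, Tan et al. [16] proposed the system

$$\dot x(t)=\lambda\{Tx(t)-x(t)\},\qquad x(0)=x_0,\tag{3}$$

with $\lambda>0$. For $0<\gamma<2/\|A\|^2$ they proved convergence to a solution. If also $x_0\in C$ and bounded linear regularity holds, the proof of their Theorem 3.5 gives exponential convergence with exponent

$$\lambda\gamma\sigma^2\big(1-\tfrac12\gamma\|A\|^2\big).\tag{4}$$

These results bound the error from above but do not identify the actual rate. We identify it, with no smoothness, polyhedrality or semialgebraicity of the sets.

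**The worst case.** Let $B$ be $C$ itself, or a sublevel set in $C$ of the Lyapunov function of [16]. Let $\sigma\ge0$ be the best error bound constant on $B$. Theorem 3.5 below shows that

$$\sup_{x_0\in B\setminus\Lambda}\frac{\operatorname{dist}(x(t),\Lambda)}{\operatorname{dist}(x_0,\Lambda)}=e^{-\lambda\gamma\sigma^2t}\quad\text{for all }t\ge0,\qquad\text{if }\ \gamma\le\frac4{\|A\|^2+3\sigma^2}.\tag{5}$$

This is an identity for each individual problem, and the threshold on $\gamma$ is sharp. Up to an explicit constant factor, (5) remains true whenever $\gamma\sigma^2<1$.

**Individual trajectories.** Let $\gamma>0$ and $x_0\notin\Lambda$ be arbitrary, with no regularity assumed. Theorem 3.6 shows that either $\operatorname{dist}(x(t),\Lambda)\le e^{-\lambda t+o(t)}$, or both limits below exist and

$$\lim_{t\to\infty}-\frac1t\log\operatorname{dist}(x(t),\Lambda)=\lambda\gamma\lim_{t\to\infty}\frac{\operatorname{dist}^2(Ax(t),Q)}{\operatorname{dist}^2(x(t),\Lambda)}.$$

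The limit on the left exists in the first case too, provided that $\gamma\|A\|^2\le1$, or that $x_0\in C$ and $\dim H_1<\infty$. Such a limit can fail to exist for the gradient flow of a strongly convex function with Lipschitz gradient, so the result is specific to the structure of SCFP.

The proofs rest on a monotonicity formula for the quotient on the right. Reading decay rates from a Dirichlet or Rayleigh quotient is a classical idea for evolution equations; see Foias and Saut [9]. For gradient flows of homogeneous convex functionals, see Hynd and Lindgren [10] and Bungert and Burger [5]. System (3) is in general neither homogeneous nor a gradient flow. We replace homogeneity by the fact that $C$ and $Q$ are mapped into themselves by contractions towards a solution and its image.

Section 2 fixes the notation. Section 3 contains the main results, and Section 4 carries them over to algorithm (2). Section 5 gives examples on sharpness, and Section 6 concludes.

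## 2. Preliminaries

Rescaling time, we take $\lambda=1$ from now on. For general $\lambda$, replace $t$ by $\lambda t$. The parameter $\gamma>0$ is arbitrary unless a restriction is stated. Put

$$\ell=\gamma\|A\|^2,\qquad d(x)=\operatorname{dist}(x,\Lambda),\qquad \varphi(x)=\gamma\operatorname{dist}^2(Ax,Q),$$

$$g(x)=\gamma A^*(I-P_Q)Ax,\qquad w(x)=Tx-x,\qquad W_\mu(x)=\varphi(x)-\mu\, d(x)^2,$$

and $R(x)=\varphi(x)/d(x)^2$ for $x\notin\Lambda$. We omit the argument $x$ when it is clear.

**Lemma 2.1.** (See [2, 18]) *Let $S$ be a nonempty closed convex subset of a Hilbert space.*

(a) *$P_S$ is nonexpansive, and $\langle x-P_Sx,z-P_Sx\rangle\le0$ for $z\in S$. Hence $\|x-z\|^2\ge\|x-P_Sx\|^2+\|P_Sx-z\|^2$ for $z\in S$.*

(b) *$\operatorname{dist}(\cdot,S)$ is convex, and its square is continuously differentiable with gradient $2(I-P_S)$.*

(c) *Let $p\in S$, and let $K=\overline{\mathbb R_+(S-p)}$ be the tangent cone at $p$. For every $v$, $P_S(p+\tau v)=p+\tau P_Kv+o(\tau)$ as $\tau\downarrow0$.*

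In particular, $\nabla\varphi=2g$.

**Lemma 2.2.** *Let $x,z,\Delta\in H_1$, $p\in\Lambda$ and $q\in[0,1]$. Then*

$$\varphi(x)\le\langle g(x),x-p\rangle,\qquad \|g(x)\|^2\le\ell\varphi(x)\le\ell^2d(x)^2,\tag{6}$$

$$\varphi\big(p+q(x-p)+\Delta\big)\le q^2\varphi(x)+2q\langle g(x),\Delta\rangle+\ell\|\Delta\|^2,\tag{7}$$

$$\langle g(x)+w(x),Tx-z\rangle\le(1+\ell)\,d(x)\operatorname{dist}(z,C),\tag{8}$$

$$\|w(x)\|\le(2+\ell)\,d(x).\tag{9}$$

*Proof.* Let $a=Ax-P_QAx$. Since $Ap\in Q$, Lemma 2.1(a) gives $\langle a,Ax-Ap\rangle\ge\|a\|^2$. Together with $\|a\|\le\|A\|d(x)$, this gives (6).

The point $(1-q)Ap+qP_QAx$ belongs to $Q$. So the left side of (7) is at most $\gamma\|qa+A\Delta\|^2$, and (7) follows by expanding.

Next, $-(g+w)=(I-P_C)(x-g)$. Hence $\langle g+w,Tx-P_Cz\rangle\le0$, and both $\|g+w\|$ and $\|Tx-P_\Lambda x\|$ are at most $\|x-g-P_\Lambda x\|\le(1+\ell)d$. This proves (8) and (9). ∎

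The field $w$ is Lipschitz continuous and vanishes on $\Lambda$. So (3) has a unique global $C^1$ solution, and a trajectory starting outside $\Lambda$ never meets $\Lambda$. By (6), $0\le R\le\ell$.

**Definition 2.3.** (See [17]) SCFP is *boundedly linearly regular* if for every bounded $B\subset C$ there is $\sigma>0$ with $\operatorname{dist}(Ax,Q)\ge\sigma d(x)$ on $B$.

**Definition 2.4.** A set $B\subset C$ with $B\not\subset\Lambda$ is *admissible* if

(a) trajectories starting in $B$ remain in $B$;

(b) $x+hw(x)\in B$ whenever $x\in B$ and $0\le h\le\min\{1,2/\ell\}$.

Its *regularity modulus* is

$$\sigma_B=\inf_{x\in B\setminus\Lambda}\frac{\operatorname{dist}(Ax,Q)}{d(x)}\in[0,\|A\|].$$

**Definition 2.5.** The *lower and upper decay exponents* of the trajectory starting at $x_0\notin\Lambda$ are

$$\underline\chi=\liminf_{t\to\infty}-\frac{\log d(x(t))}t,\qquad \overline\chi=\limsup_{t\to\infty}-\frac{\log d(x(t))}t.$$

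When they agree, their common value $\chi$ is the *exact exponent*.

## 3. Stability and convergence rates

We begin with a one-parameter family of inequalities. Its member (11) is the Lyapunov inequality of [16].

**Lemma 3.1.** *Let $x\in H_1$, $p\in\Lambda$, $y=x-p$ and $\mu\ge0$. Then*

$$\langle g-\mu y,w\rangle+\mu\big(\varphi-\mu\|y\|^2\big)+\|w+\mu y\|^2\le(1+\ell)\,d(x)\operatorname{dist}(x-\mu y,C).\tag{10}$$

*In particular,*

$$\langle g+y,w\rangle\le-\varphi-\|w\|^2.\tag{11}$$

*Proof.* Take $z=x-\mu y$ in (8). The left side of (8) becomes

$$\langle g+w,w+\mu y\rangle=\langle g-\mu y,w\rangle+\mu\langle g-\mu y,y\rangle+\|w+\mu y\|^2,$$

and $\langle g,y\rangle\ge\varphi$ by (6). This proves (10). For $\mu=1$ the right side of (10) vanishes, and (10) reduces to (11). ∎

**Lemma 3.2.** *Let $x(t)$ be a trajectory of (3), and let $x^*\in\Lambda$.*

(i) *$\operatorname{dist}(x(t),C)\le e^{-t}\operatorname{dist}(x_0,C)$.*

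(ii) *$\|x(s)-x(t)\|\le(1+\sqrt{1+\ell})\,d(x(t))$ for $s\ge t$. Thus the trajectory is bounded, and it converges in norm to a solution if $d(x(t))\to0$.*

(iii) *For $0<r\le\infty$, the set $B_r=\{x\in C:\varphi(x)+\|x-x^*\|^2\le r^2\}$ is admissible unless it is contained in $\Lambda$. If $\ell\le2$, the same is true of $\{x\in C:\|x-x^*\|\le r\}$.*

*Proof.* Since $Tx\in C$,

$$\tfrac12\tfrac{d}{dt}\operatorname{dist}^2(x,C)=\langle x-P_Cx,Tx-x\rangle\le-\operatorname{dist}^2(x,C).$$

This gives (i).

By (11), $V_p(x)=\varphi(x)+\|x-p\|^2$ is nonincreasing along trajectories for every $p\in\Lambda$. With $p=P_\Lambda x(t)$ we obtain $\|x(s)-p\|^2\le(1+\ell)d(x(t))^2$ for $s\ge t$. This gives (ii).

By (i) and the monotonicity of $V_{x^*}$, trajectories do not leave $B_r$. For $x\in C$ we have $\|w\|^2\le\|g\|^2\le\ell\varphi$. So (7) with $q=1$ and (11) yield

$$V_{x^*}(x+hw)-V_{x^*}(x)\le-2h(\varphi+\|w\|^2)+h^2(1+\ell)\|w\|^2\le-h(1+\ell)\Big(\frac2\ell-h\Big)\|w\|^2.$$

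Also $x+hw\in C$ for $h\in[0,1]$, so $B_r$ satisfies Definition 2.4(b).

Finally, (6) gives $\|Tx-x^*\|^2\le\|x-x^*\|^2-(2-\ell)\varphi$. If $\ell\le2$, then $\|x-x^*\|$ therefore increases neither along trajectories nor under steps with $h\le1$. ∎

Note that $B_\infty=C$. Bounded linear regularity says exactly that $\sigma_{B_r}>0$ for all admissible $B_r$ with $r<\infty$.

Along a trajectory with $x_0\notin\Lambda$, write

$$y(t)=x(t)-P_\Lambda x(t),\qquad r_\mu(t)=e^{\mu t}d(x(t)),\qquad E_\mu(t)=e^{2\mu t}W_\mu(x(t))=\big(R(x(t))-\mu\big)\,r_\mu(t)^2.$$

**Lemma 3.3.** (Monotonicity formula) *Let $\mu\in[0,1]$ and $c_0=2(1+\ell)\operatorname{dist}(x_0,C)$. Then*

$$\dot E_\mu+2\dot r_\mu^2\le\dot E_\mu+2e^{2\mu t}\|\dot x+\mu y\|^2\le c_0(1-\mu)e^{-(1-\mu)t}r_\mu,\tag{12}$$

$$\frac{d}{dt}\big[E_\mu+(1-\mu)r_\mu^2\big]\le-2(1-\mu)E_\mu.\tag{13}$$

*In particular, $E_\mu$ is nonincreasing if $x_0\in C$ or $\mu=1$.*

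*Proof.* The first inequality in (12) holds because $\dot r_\mu=e^{\mu t}\langle y,\dot x+\mu y\rangle/\|y\|$.

For the second, note that $\nabla W_\mu=2(g-\mu y)$, and multiply (10), with $p=P_\Lambda x(t)$, by $2e^{2\mu t}$. By convexity and Lemma 3.2(i),

$$\operatorname{dist}(x-\mu y,C)\le(1-\mu)e^{-t}\operatorname{dist}(x_0,C),$$

which gives the stated right side.

The bracket in (13) equals $e^{2\mu t}G$, where $G=\varphi+(1-2\mu)d^2$. By (11),

$$\tfrac12\dot G\le-\varphi-\|w\|^2-2\mu\langle y,w\rangle\le-\varphi+\mu^2d^2.$$

Hence $\frac12\dot G+\mu G\le-(1-\mu)W_\mu$, which is (13). ∎

The monotonicity formula will supply the lower bound in (5). For the upper bound, we apply the error bound at a particular point of the segment $[x,Tx]$ instead of at $x$.

**Lemma 3.4.** *Let $B$ be admissible, $\beta=\gamma\sigma_B^2$ and $x\in B$.*

(a) *If $\ell+3\beta\le4$, then $\langle x-P_\Lambda x,w(x)\rangle\le-\beta\, d(x)^2$.*

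(b) *If $\ell+\beta\le2$, then $d(Tx)\le(1-\beta)\,d(x)$.*

*Proof.* Since $\beta\le\ell$, either hypothesis forces $\beta\le1$, and the second hypothesis implies the first. From the definition of $\beta$ we use only that $W_\beta\ge0$ on $B$. So the case $\beta=1$ follows from smaller values by passing to the limit, and we assume $b:=1-\beta>0$.

Let $h=1/(2-\beta)$. Then $h\le1$, $h\ell\le2$ and $1-h\beta=2hb$. In particular, $x'=x+hw\in B$. Put

$$p=P_\Lambda x,\qquad p'=P_\Lambda x',\qquad y=x-p,\qquad \xi=x-p',\qquad D=w+\beta\xi.$$

Then $x'-p'=h(2b\xi+D)$. Combine $\beta d(x')^2\le\varphi(x')$ with (7), taken at $p'$ with $q=2hb$ and $\Delta=hD$. Dividing by $h^2$ and using (6), we get

$$\beta\|2b\xi+D\|^2\le4b^2\varphi(x)+4b\langle g,D\rangle+\ell\|D\|^2\le4b\langle g,by+D\rangle+\ell\|D\|^2.$$

Observe that

$$by+D=Tx-(bp+\beta p'),\qquad bp+\beta p'\in\Lambda\subset C.\tag{14}$$

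Therefore (8) gives

$$\langle g,by+D\rangle\le\langle-w,by+D\rangle=\langle\beta\xi-D,by+D\rangle.$$

Substitute this above and expand. The terms in $\langle\xi,D\rangle$ cancel, leaving

$$4b^2\langle y,D\rangle+(4-3\beta-\ell)\|D\|^2\le4\beta b^2\big(\langle\xi,y\rangle-\|\xi\|^2\big)\le0.\tag{15}$$

The last inequality holds because $\|y\|\le\|\xi\|$.

In case (a), (15) gives $\langle y,D\rangle\le0$. By Lemma 2.1(a), $\langle y,\xi\rangle\ge\|y\|^2$. Hence $\langle y,w\rangle\le-\beta\langle y,\xi\rangle\le-\beta\|y\|^2$.

In case (b) we have $4-3\beta-\ell\ge2b$, so (15) gives $2b\langle y,D\rangle+\|D\|^2\le0$. By (14), $d(Tx)\le\|by+D\|\le b\|y\|$. ∎

We can now determine the worst-case error.

**Theorem 3.5.** *Let $B$ be admissible and $\beta=\gamma\sigma_B^2$. For $t\ge0$ put*

$$\Phi_B(t)=\sup_{x_0\in B\setminus\Lambda}\frac{d(x(t))}{d(x_0)}.$$

(i) *If $\ell+3\beta\le4$, then $\Phi_B(t)=e^{-\beta t}$.*

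(ii) *If $\beta<1$, then*
$$e^{-\beta t}\le\Phi_B(t)\le\sqrt{\frac{1+\ell-2\beta}{1-\beta}}\;e^{-\beta t}.$$

(iii) *If $\beta=1$, then $e^{-t}\le\Phi_B(t)\le\big(1+\sqrt{(\ell-1)t/2}\big)e^{-t}$.*

(iv) *If $\beta>1$, then $\Phi_B(t)\le\sqrt{(\ell-1)/(\beta-1)}\;e^{-t}$.*

*Proof.* Let $x_0\in B\setminus\Lambda$. Then $c_0=0$, and $\beta\le R(x(t))\le\ell$ for all $t$.

Suppose that $\beta\le1$. Since $E_\beta\ge0$, integrating (12) gives $2\int_0^t\dot r_\beta^2\,ds\le E_\beta(0)$. By the Cauchy–Schwarz inequality,

$$\left|e^{\beta t}\frac{d(x(t))}{d(x_0)}-1\right|\le\sqrt{\frac{t\,(R(x_0)-\beta)}2}.\tag{16}$$

The infimum of $R$ over $B\setminus\Lambda$ is $\beta$. So (16) proves $\Phi_B(t)\ge e^{-\beta t}$, which is the lower bound in (i)–(iii). Since $R\le\ell$, it also proves the upper bound in (iii).

In case (i), Lemma 3.4(a) gives $\frac{d}{dt}d(x(t))^2\le-2\beta\, d(x(t))^2$. Hence $\Phi_B(t)\le e^{-\beta t}$.

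In case (ii), (13) and $E_\beta\ge0$ give

$$(1-\beta)r_\beta(t)^2\le E_\beta(0)+(1-\beta)r_\beta(0)^2\le(1+\ell-2\beta)d(x_0)^2.$$

In case (iv), $(\beta-1)r_1(t)^2\le E_1(t)\le E_1(0)\le(\ell-1)d(x_0)^2$. ∎

**Remark 1.** The range in (i) always contains $0<\gamma\le1/\|A\|^2$. It contains the whole range $0<\gamma<2/\|A\|^2$ of [16] when $\|A\|^2\ge3\sigma_B^2$.

The exponent (4) equals $\beta(1-\ell/2)$. It is half the true exponent at $\gamma=1/\|A\|^2$, and it tends to zero as $\gamma\uparrow2/\|A\|^2$. The general estimate [8, Theorem 3.2] has exponent $1/(2\kappa^2)$, where $d(x)\le\kappa\|x-Tx\|$. For a linear equation this is $\beta^2/2$.

We turn to individual trajectories. No regularity is assumed in the next theorem.

**Theorem 3.6.** *Let $x_0\in H_1\setminus\Lambda$.*

(i) *If $\underline\chi<1$, then the exact exponent $\chi$ exists, $e^{\chi t}d(x(t))$ has a finite limit, and*

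$$R(x(t))\to\chi,\qquad \dot x(t)=-\chi\big(x(t)-P_\Lambda x(t)\big)+o\big(d(x(t))\big).\tag{17}$$

*If moreover $\chi>0$, then $x(t)$ converges in norm to some $\bar x\in\Lambda$, and*

$$\|x(t)-\bar x\|\sim\int_t^\infty\|\dot x(s)\|\,ds\sim d(x(t)).\tag{18}$$

(ii) *If $x_0\in C$, then $\min\{1,R(x(t))\}$ is nonincreasing and tends to $\min\{1,\underline\chi\}$.*

(iii) *The exact exponent also exists when $\underline\chi\ge1$, provided that $\ell\le1$, or that $x_0\in C$ and $\dim H_1<\infty$.*

*Proof.* Write $\delta(t)=d(x(t))$. By Lemma 3.2(ii), $\delta$ is bounded, and by (9), $|\dot\delta|\le(2+\ell)\delta$. So $0\le\underline\chi\le\overline\chi\le2+\ell$. The letter $c$ denotes constants independent of $t$. Steps 1–3 prove (i).

**Step 1: the exponent exists.** Fix $\mu\in(\underline\chi,1)$ and put $J(t)=\int_0^t\dot r_\mu^2\,ds$. Then

$$r_\mu(s)\le r_\mu(0)+\sqrt{sJ(t)}\qquad(0\le s\le t).$$

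Since $\mu>\underline\chi$, the function $r_\mu$ grows exponentially along some sequence of times. As $J$ is nondecreasing, it follows that $J(t)\to\infty$. Integrating (12), we obtain

$$E_\mu(t)+2J(t)\le E_\mu(0)+c_0\int_0^te^{-(1-\mu)s}r_\mu(s)\,ds\le c\big(1+\sqrt{J(t)}\big).$$

Thus $E_\mu(t)\to-\infty$. Since $E_\mu=(R-\mu)r_\mu^2\ge-\mu r_\mu^2$, we have $r_\mu(t)\to\infty$, and $R(x(t))<\mu$ for large $t$. In particular, $\overline\chi\le\mu$. Letting $\mu\downarrow\underline\chi$ shows that $\chi$ exists and that $\limsup R(x(t))\le\chi$. Note that $r_\chi(t)=e^{o(t)}$.

**Step 2: the quotient converges.** We claim that

$$E_\chi(t)\ge-c\,e^{-(1-\chi)t/2}.\tag{19}$$

This is trivial if $\chi=0$. Otherwise let $0\le\mu<\chi$. Then $E_\mu(t)\to0$, and integrating (12) over $[t,\infty)$ gives

$$-E_\mu(t)\le c_0\int_t^\infty e^{-(1-\mu)s}r_\mu(s)\,ds\le c_0\int_t^\infty e^{-(1-\chi)s}r_\chi(s)\,ds.$$

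Letting $\mu\uparrow\chi$ proves (19). Dividing (19) by $r_\chi^2=e^{o(t)}$ gives $\liminf R(x(t))\ge\chi$. So $R(x(t))\to\chi$.

Now consider $E_\chi+(1-\chi)r_\chi^2=(R+1-2\chi)r_\chi^2$. This function is eventually positive. By (13) and (19), its derivative is bounded above by a nonnegative integrable function. It therefore has a finite limit. Since $R+1-2\chi\to1-\chi>0$, so does $r_\chi$.

**Step 3: the velocity.** Put $u=\dot x+\chi y$. The ratio $\delta(s)/\delta(t)$ is bounded for $s\in[t,t+1]$, uniformly in $t$. By (12) and Step 2,

$$\frac2{\delta(t)^2}\int_t^{t+1}\|u\|^2ds\le\frac{E_\chi(t)-E_\chi(t+1)+c_0\int_t^{t+1}e^{-(1-\chi)s}r_\chi\,ds}{r_\chi(t)^2}\longrightarrow0.$$

The vector $u(s)$ is a Lipschitz function of $x(s)$. So by (9), the maps $s\mapsto u(s)/\delta(t)$ on $[t,t+1]$ have a common Lipschitz constant. Since their $L^2$ norms tend to zero, they tend to zero uniformly. This completes the proof of (17).

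If $\chi>0$, then $x(t)\to\bar x\in\Lambda$ by Lemma 3.2(ii). By (17), $\|\dot x\|\sim\chi\delta\sim-\dot\delta$. Integration gives $\int_t^\infty\|\dot x\|\,ds\sim\delta(t)$. As $\|x(t)-\bar x\|$ lies between these two quantities, (18) follows.

**Step 4: proof of (ii).** Here $E_\mu$ is nonincreasing for every $\mu\in[0,1]$. Suppose that $R(x(t_1))<1$ for some $t_1$. The choice $\mu=R(x(t_1))$ gives $R(x(t))\le R(x(t_1))$ for $t\ge t_1$. This proves the monotonicity.

For the same $t_1$, a choice $\mu\in(R(x(t_1)),1)$ gives $\mu r_\mu(t)^2\ge-E_\mu(t_1)>0$ for $t\ge t_1$. Thus $\overline\chi\le\mu<1$, and (i) identifies the limit. If there is no such $t_1$, then $R(x(t))\ge1$ for all $t$, and (i) forces $\underline\chi\ge1$.

**Step 5: proof of (iii).** Assume that $\underline\chi\ge1$.

If $\ell\le1$, then $E_1(0)\le0$, and (12) gives $r_1(t)^2\ge-E_1(t)\ge2\int_0^t\dot r_1^2\,ds$. So $r_1$ is either constant or eventually bounded away from zero. In both cases $\overline\chi\le1$, as required.

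Now let $x_0\in C$ and $\dim H_1<\infty$. By Lemma 3.2(ii), $x(t)\to\bar x\in\Lambda$ and $\delta(t)\le\|x(t)-\bar x\|\le c\,\delta(t)$. Variation of constants gives

$$e^t(x(t)-\bar x)=x_0-\bar x+\int_0^te^s\big(Tx(s)-\bar x\big)\,ds.\tag{20}$$

Let $M$ be the convex cone generated by $x_0-\bar x$ and the vectors $Tx(s)-\bar x$, $s\ge0$. There are two cases.

Suppose that $M$ is not a subspace. Then $0$ is not in its relative interior. So some linear functional is nonnegative on $M$ and positive on one of the generators. Applied to (20), this functional gives a nondecreasing function of $t$ that is eventually positive. Hence $\overline\chi\le1$.

Suppose that $M$ is a subspace. Every vector of $M$ has a positive multiple in the convex set $C-\bar x$. So $C-\bar x$ contains a neighborhood of $0$ in $M$. By (20), $x(t)-\bar x\in M$. Fix any $\mu>\underline\chi$. For large $t$ we then have $x(t)-\mu(x(t)-\bar x)\in C$, so (10) with $p=\bar x$ has right side zero. Put

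$$\tilde r=e^{\mu t}\|x-\bar x\|,\qquad \tilde E=e^{2\mu t}\varphi(x)-\mu\tilde r^2.$$

As in Lemma 3.3, $\tilde E'+2(\tilde r')^2\le0$ for large $t$. As in Step 1, $\int^\infty(\tilde r')^2dt=\infty$. Therefore $\tilde E\to-\infty$ and $\tilde r\to\infty$, so $\overline\chi\le\mu$. Letting $\mu\downarrow\underline\chi$ finishes the proof. ∎

**Corollary 3.7.** (i) *A trajectory starting in $C\setminus\Lambda$ converges exponentially if and only if $\inf_{t\ge0}R(x(t))>0$.*

(ii) *For every admissible set $B$,*
$$\inf_{x_0\in B\setminus\Lambda}\min\{1,\underline\chi\}=\min\{1,\gamma\sigma_B^2\}.$$

(iii) *Let $x_0\in H_1\setminus\Lambda$ and $\sigma>0$. Suppose that $\operatorname{dist}(Az,Q)\ge\sigma d(z)$ at the points $z=P_Cx(t)$ for all large $t$. Then $\underline\chi\ge\min\{1,\gamma\sigma^2\}$. In particular, under bounded linear regularity all trajectories converge exponentially, for every $\gamma>0$.*

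*Proof.* Parts (i) and (ii) follow from Theorem 3.6(ii).

For (iii), we may assume $\underline\chi<1$. Theorem 3.6(i) and Lemma 3.2(i) give $\|x(t)-P_Cx(t)\|=o(d(x(t)))$. Since $d$ and $\sqrt\varphi$ are Lipschitz continuous, $R(P_Cx(t))\to\chi$. Hence $\chi\ge\gamma\sigma^2$. The last assertion holds because the points $P_Cx(t)$ form a bounded subset of $C$. ∎

The exponent can also be described through the tangent cones at the limit point.

**Proposition 3.8.** *Suppose that $0<\underline\chi<1$. Let $K$ and $S$ be the tangent cones of $C$ at $\bar x$ and of $Q$ at $A\bar x$. Let $v$ be a norm cluster point of $(x(t)-\bar x)/\|x(t)-\bar x\|$ as $t\to\infty$; one exists if $\dim H_1<\infty$. Put $s=\operatorname{dist}(Av,S)$. Then*

$$\chi=\gamma s^2,\qquad v\in K,\qquad s^2v-A^*(I-P_S)Av\in K^\circ,$$

*where $K^\circ$ is the polar cone of $K$.*

*Proof.* Choose $t_j\to\infty$ such that $x(t_j)=\bar x+\tau_jv+o(\tau_j)$, where $\tau_j=\|x(t_j)-\bar x\|$. By (18) and Lemma 2.1(a), $P_\Lambda x(t_j)-\bar x=o(\tau_j)$. Hence (17) gives

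$$Tx(t_j)=\bar x+(1-\chi)\tau_jv+o(\tau_j).$$

By Lemma 2.1(c) and nonexpansiveness, $(I-P_Q)Ax(t_j)=\tau_j(I-P_S)Av+o(\tau_j)$. Thus $\chi=\lim R(x(t_j))=\gamma s^2$. Applying Lemma 2.1(c) to $C$ as well, we obtain

$$(1-\chi)v=P_K\big(v-\gamma A^*(I-P_S)Av\big).$$

The two inclusions follow, because $P_K$ maps into $K$ and $I-P_K$ maps into $K^\circ$. ∎

**Remark 2.** Thus $s$ is a cone-constrained singular value of $A$; see Seeger and Sossa [15] for related notions. For the linear equation problem, where $C=\mathbb R^n$ and $Q=\{b\}$, the last inclusion reads $A^*Av=s^2v$, and $\sigma_C$ is the least positive singular value of $A$.

## 4. Application to the CQ-algorithm

The monotonicity formula has the following discrete form.

**Lemma 4.1.** *Let $x\in C$, $y=x-P_\Lambda x$, $\mu\in[0,1]$ and $h\in(0,1]$, with $h(\ell+\mu)\le2$. Put $\varepsilon=\frac12\min\{h(2-h\ell-h\mu),(1-h\mu)^2\}$. Then*

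$$W_\mu(x+hw)+\varepsilon\|w+\mu y\|^2\le(1-h\mu)^2W_\mu(x),\tag{21}$$

$$|d(Tx)-(1-\mu)d(x)|\le\|w+\mu y\|.\tag{22}$$

*Proof.* Put $q=1-h\mu$, $x'=x+hw$, $p=P_\Lambda x$, $p'=P_\Lambda x'$, $\xi=x-p'$ and $D=w+\mu\xi$. Then $x'-p'=q\xi+hD$.

We have $D=Tx-z$ with $z=(1-\mu)x+\mu p'\in C$. So (8) gives $\langle g,D\rangle\le\langle\mu\xi-D,D\rangle$. Together with (7), this yields

$$
\begin{aligned}
W_\mu(x')&\le q^2\varphi(x)+2qh\langle\mu\xi-D,D\rangle+\ell h^2\|D\|^2-\mu\|q\xi+hD\|^2\\
&=q^2\big(\varphi(x)-\mu\|\xi\|^2\big)-h(2-h\ell-h\mu)\|D\|^2.
\end{aligned}
$$

Now (21) follows from the two inequalities

$$\|\xi\|^2\ge d(x)^2+\|p-p'\|^2,\qquad \|w+\mu y\|^2\le2\|D\|^2+2\mu\|p-p'\|^2.$$

For (22), note that $d(x-\mu y)=(1-\mu)d(x)$ and $Tx-(x-\mu y)=w+\mu y$. ∎

**Theorem 4.2.** *Let $B$ be admissible, and suppose that $\gamma(\|A\|^2+\sigma_B^2)\le2$. Then the iterates of (2) satisfy*

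$$\sup_{x_0\in B\setminus\Lambda}\frac{d(x_k)}{d(x_0)}=(1-\gamma\sigma_B^2)^k,\qquad k=1,2,\dots$$

*Proof.* Let $\beta=\gamma\sigma_B^2$, so that $\beta\le1$. Since $\ell\le2$, the segment $[x,Tx]$ lies in $B$ for every $x\in B$. The upper bound follows from Lemma 3.4(b).

For the lower bound, apply (21) with $\mu=\beta$ twice. With $h=1$ it gives $0\le W_\beta(x_j)\le W_\beta(x_0)$. With $h=1/2$ we have $\varepsilon\ge1/8$, and since $W_\beta\ge0$ on $B$, (21) and (22) give

$$|d(x_{j+1})-(1-\beta)d(x_j)|^2\le8W_\beta(x_j)\le8W_\beta(x_0).$$

Therefore

$$\frac{d(x_k)}{d(x_0)}\ge(1-\beta)^k-k\sqrt{8(R(x_0)-\beta)}.$$

Let $R(x_0)$ tend to its infimum $\beta$ over $B\setminus\Lambda$. ∎

**Remark 3.** At the largest permitted step, the factor is $(\|A\|^2-\sigma_B^2)/(\|A\|^2+\sigma_B^2)$, the optimal constant-step Landweber factor for linear equations. If $A=I$, $\gamma=1$ and $C,Q$ are subspaces, then $\sigma_C$ is the sine of their Friedrichs angle. Theorem 4.2 then becomes the Kayalar–Weinert equality [11] for initial points in $C$. It thus extends that equality to arbitrary intersecting closed convex sets.

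**Theorem 4.3.** *Let $\ell<2$, $\mu_*=\min\{1,2-\ell\}$ and $x_0\in C$. Suppose that no iterate of (2) lies in $\Lambda$.*

(i) *If $R(x_j)<\mu_*$ for some $j$, then $R(x_k)$ is nonincreasing for $k\ge j$, and*
$$\lim_{k\to\infty}\frac{d(x_{k+1})}{d(x_k)}=1-\lim_{k\to\infty}R(x_k).$$

(ii) *Otherwise $\ell>1$ and $\limsup_k d(x_k)^{1/k}\le\ell-1$.*

*In particular, the limit in* (i) *always exists when $\gamma\le1/\|A\|^2$.*

*Proof.* We use Lemma 4.1 with $h=1$.

If $R(x_k)<\mu_*$, the choice $\mu=R(x_k)$ in (21) gives $R(x_{k+1})\le R(x_k)$. Now take $\mu=\lim R(x_k)<\mu_*$, so that $\varepsilon>0$. For $k\ge j$ we have $W_\mu(x_{k+1})\ge0$, and (21) and (22) give

$$\varepsilon\,|d(x_{k+1})-(1-\mu)d(x_k)|^2\le(R(x_k)-\mu)\,d(x_k)^2.$$

This proves (i).

If $R(x_k)\ge\mu_*$ for all $k$, then for $0\le\mu<\mu_*$ inequality (21) gives

$$(\mu_*-\mu)\,d(x_k)^2\le W_\mu(x_k)\le(1-\mu)^{2k}\ell\,d(x_0)^2.$$

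If $\ell\le1$, then $\mu_*=1$. Taking $k=1$ and $\mu\uparrow1$ would give $x_1\in\Lambda$, which is excluded. So $\ell>1$. Taking roots and then letting $\mu\uparrow2-\ell$ proves (ii). ∎

## 5. Examples

**Example 1.** (Both thresholds are sharp.) Fix $0<\sigma\le a$ and $\gamma>0$. In $\mathbb R^2$ take

$$A=\operatorname{diag}(\sigma,a),\qquad Q=\{0\},\qquad B=C=\{u:|u_2|\le\eta u_1\},\quad\eta>0.$$

Then $\Lambda=\{0\}$, $\beta=\gamma\sigma^2$ and $\ell=\gamma a^2$. Suppose that $\ell+3\beta>4$.

If $\beta>1$, then $x(t)=(e^{-t},0)$ is a trajectory, so (5) fails. This also shows that the exponent $1$ in Theorem 3.5(iv) cannot be improved in general.

If $\beta\le1$, take $x_0=(1,\eta)$. Since $\ell-1>1-\beta$, the point $x_0-g(x_0)=(1-\beta,(1-\ell)\eta)$ projects onto the lower edge of $C$:

$$Tx_0=\frac{1-\beta+(\ell-1)\eta^2}{1+\eta^2}\,(1,-\eta).$$

Consequently,

$$\frac{d}{dt}\log d(x(t))\Big|_{t=0}=\frac{\langle x_0,Tx_0\rangle}{\|x_0\|^2}-1=-\beta+(\ell+3\beta-4)\eta^2+O(\eta^4).$$

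For small $\eta$ this exceeds $-\beta$, and (5) fails for small $t>0$.

For Theorem 4.2, keep $A$ and $Q$ and take $B=C=\mathbb R^2$. If $\ell+\beta>2$, the point $x_0=(0,1)$ gives $d(x_1)/d(x_0)=\ell-1>1-\beta$.

**Example 2.** (The restrictions in Theorem 3.6(ii) are needed.) Let $C=\mathbb R\times\{0\}$, $Au=u_1$, $Q=\{0\}$ and $\gamma<1$. The trajectory $(e^{-\gamma t},e^{-t})$ starts outside $C$, and $R$ increases strictly to $\gamma$ along it.

Next let $C=\mathbb R\times[0,\infty)$, $Q=\{0\}$ and $\gamma A^*A=\operatorname{diag}(b,\ell)$ with $1<b<\ell$. Along the trajectory $(e^{-bt},e^{-t})$, the quotient $R$ increases strictly to $\ell$, whereas $\chi=1$. So the truncation at $1$ cannot be dropped.

**Example 3.** (The bound $\gamma\le1/\|A\|^2$ in Theorem 4.3 is sharp.) Let $1<\gamma<2$, $C=\mathbb R$ and $Ax=(x,0)$. Let $Q$ be the ray spanned by $(\cos\alpha,\sin\alpha)$, where $0<\alpha<\pi/2$ and $\gamma\sin^2\alpha>1$. Then $Tx=(1-\gamma\sin^2\alpha)x$ for $x>0$, and $Tx=(1-\gamma)x$ for $x<0$. The ratio $d(x_{k+1})/d(x_k)$ alternates between two different values.

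**Example 4.** (Exact exponents need not exist outside SCFP.) For $t\ge1$ let $\psi(t)=t(3+\sin\log t)$ and $u(t)=e^{-\psi(t)}$. Define a continuous function $F:\mathbb R\to\mathbb R$ by $F(u(t))=\psi'(t)u(t)$, and by $F(x)=4x$ for $x\notin(0,e^{-3}]$. Since $|\psi'-3|\le\sqrt2$ and $|\psi''|\le\sqrt2$,

$$F'(u(t))=\psi'(t)-\frac{\psi''(t)}{\psi'(t)}\in\big[\tfrac12,6\big].$$

Thus $F$ is the Lipschitz gradient of a strongly convex function, and $I-F/6$ is a contraction. The function $x(t)=u(1+t/6)$ solves $\dot x=-F(x)/6$. Its lower and upper decay exponents are $1/3$ and $2/3$. Hence Theorem 3.6(i) does not extend to the general settings of [3, 4, 8].

## 6. Conclusion

For a consistent SCFP and an admissible set $B$, the worst relative error of system (3) is exactly $e^{-\lambda\gamma\sigma_B^2t}$ in the sharp range $\gamma(\|A\|^2+3\sigma_B^2)\le4$. That of the CQ-algorithm is exactly $(1-\gamma\sigma_B^2)^k$ in the sharp range $\gamma(\|A\|^2+\sigma_B^2)\le2$. In these ranges the sets affect the worst case only through their regularity modulus.

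Every trajectory with lower decay exponent below $\lambda$ has an exact exponent, whether or not the problem is regular. For faster trajectories with $\gamma\|A\|^2>1$, we have proved the existence of the exact exponent only when $x_0\in C$ and $\dim H_1<\infty$. We leave the other cases open.

## References

[1] B. Abbas and H. Attouch, Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator, *Optimization*, **64** (2015), 2223–2252.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[3] J. Bolte, Continuous gradient projection method in Hilbert spaces, *J. Optim. Theory Appl.*, **119** (2003), 235–259.

[4] R. I. Boţ and E. R. Csetnek, A dynamical system associated with the fixed points set of a nonexpansive operator, *J. Dynam. Differential Equations*, **29** (2017), 155–168.

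[5] L. Bungert and M. Burger, Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type, *J. Evol. Equ.*, **20** (2020), 1061–1092.

[6] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), 441–453.

[7] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), 221–239.

[8] E. R. Csetnek, A. Eberhard and M. K. Tam, Convergence rates for boundedly regular systems, *Adv. Comput. Math.*, **47** (2021); arXiv:2004.00818.

[9] C. Foias and J.-C. Saut, Asymptotic behavior, as $t\to+\infty$, of solutions of Navier–Stokes equations and nonlinear spectral manifolds, *Indiana Univ. Math. J.*, **33** (1984), 459–477.

[10] R. Hynd and E. Lindgren, Approximation of the least Rayleigh quotient for degree $p$ homogeneous functionals, *J. Funct. Anal.*, **272** (2017), 4873–4918.

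[11] S. Kayalar and H. L. Weinert, Error bounds for the method of alternating projections, *Math. Control Signals Systems*, **1** (1988), 43–59.

[12] A. Y. Kruger, D. R. Luke and N. H. Thao, About subtransversality of collections of sets, *Set-Valued Var. Anal.*, **25** (2017), 701–729.

[13] D. R. Luke, M. Teboulle and N. H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, *Math. Program.*, **180** (2020), 1–31.

[14] R. May, On the convergence of the continuous gradient projection method, arXiv:1808.07705, 2018.

[15] A. Seeger and D. Sossa, Singular value analysis of linear maps under conic constraints, *Set-Valued Var. Anal.*, **31** (2023).

[16] Z.-Z. Tan, R. Hu, M. Zhu and Y.-P. Fang, A dynamical system method for solving the split convex feasibility problem, *J. Ind. Manag. Optim.*, **17** (2021), 2989–3011.

[17] J. H. Wang, Y. H. Hu, C. Li and J. C. Yao, Linear convergence of CQ algorithms and applications in gene regulatory network inference, *Inverse Problems*, **33** (2017), 055017.

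[18] E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in *Contributions to Nonlinear Functional Analysis*, Academic Press, New York, 1971, 237–424.
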